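# Matrix Chernoff bounds for soft covering against interacting eavesdroppers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove one shot classical quantum soft covering lemmas, in expectation and in concentration, against eavesdroppers who know the codebook and may exchange $c$ bits. Let $D$ bound the smooth max mutual information of each single eavesdropper.

Our first result is for $t$ eavesdroppers whose states are in tensor product given the input and who share no prior entanglement. With smoothing parameter of order $1/t$, constant error needs only $2^c(2^D+\ln t)$ samples, up to polylogarithmic factors. Our second result is for two eavesdroppers with arbitrary joint states and unlimited prior entanglement. Here $O(2^{D+c}(T+1))$ samples suffice for constant error, where $T$ is the total correlation of the input and the two outputs. Neither bound contains a Hilbert space dimension.

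In these two settings we obtain inner bounds for quantum wiretap channels, and the exact secrecy capacity of binary linear channels with a noiseless receiver. We also show that the factor $T$ is necessary, for every code, already at $c=1$. For three correlated eavesdroppers, no polynomial in $T$ suffices.

## 1 Introduction

Since the work of Wyner [Wyn75], privacy over a noisy channel has been obtained by giving each message many codewords and sending a random one. Soft covering tells us how many are needed. Its quantum form is due to Ahlswede and Winter [AW02], and underlies the coding theorem for the quantum wiretap channel [Dev05].

Suppose the input $x$ leaves an eavesdropper with the state $\rho_x$. One draws $x_1,\dots,x_K$ independently from a distribution $p$, and wants the states
$$
\sigma:=\frac1K\sum_{i=1}^K\rho_{x_i}\qquad\text{and}\qquad\rho:=\mathbb E_x[\rho_x]
$$
to be close in trace norm. Roughly $2^D$ samples suffice, where $D$ is the eavesdropper's smooth max mutual information [ADJ17, Wil17]. The sender then loses $\log K$ message bits. Recent work gives much finer estimates for one eavesdropper [LQZ26, CGLQ26].

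Radhakrishnan, Sen and Warsi [RSW17] treated many eavesdroppers that do not interact, at an extra loss of $\log\log d$, where $d$ is the largest of their dimensions. Sen [Sen25] removed this term by combining a covering lemma in expectation with McDiarmid's inequality. We ask how robust that conclusion is.

> *If the eavesdroppers may exchange $c$ bits, does the loss only go up from $D$ to $D+c$, independently of their dimensions?*

The chain rule for mutual information suggests so. However, it applies only to a protocol chosen before the codebook, and the eavesdroppers choose theirs afterwards.

The following example, adapted from private information retrieval [CGKS98], shows that the order matters. On input $x\in[N]$, one eavesdropper gets a uniform $S\in\mathbb F_2^N$ and the other gets $S+e_x$. Each output is independent of $x$. Yet for any $f\in\mathbb F_2^N$, the single bit $\langle f,S\rangle$ lets the second eavesdropper compute $f_x$. In particular she can test whether $x$ is a codeword of a given message.

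There are two standard ways to handle interaction. One is to merge the eavesdroppers, which can cost the entire input even when $D=0$. The other is a union bound over their strategies, as in leakage resilient storage [DDV10]. This works when each eavesdropper sees a $D$-bit function of $x$, but in general it requires $K$ to be at least of order $d$.

Mirmohseni and Papadimitratos [MP13] gave achievable rates for classical memoryless channels with constrained collusion. Bounded communication has also been studied in secret sharing [KMS19], where the dealer designs the shares. We are not aware of an earlier one shot covering lemma against such protocols for general noisy outputs.

Our first result, Theorem 1, answers the question positively, up to logarithmic terms, when $\rho_x$ is a product state and there is no prior entanglement. Any number of quantum eavesdroppers may take part. The main tool is a net for the *square roots* of measurement probabilities, whose size does not depend on the dimension. We build it with matrix multiplicative updates [TRW05], which have also been used to learn quantum states [ACH+18]. The idea of turning a mistake bound into a net appears in [Zha02]. The chaining step that follows is in the spirit of [SST10].

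Our second result, Theorem 2, covers two eavesdroppers with arbitrary joint states and prior entanglement. For constant error, the loss is
$$
D+c+\log(T+1)+O(1),\qquad T:=I(X:E_1)+I(X:E_2)+I(E_1:E_2|X).
$$
So correlation between the eavesdroppers costs only its logarithm. We prove this by viewing $\rho_x$ as a bilinear form on the two parties' observables and applying a matrix Bernstein inequality to that form. The closest earlier arguments are the matrix Chernoff proof of the Alon–Roichman theorem [LR04], the discrepancy bound for entangled protocols [LS09], and the lower bounds for two query locally decodable codes [KW04, WW05].

These results give a one shot wiretap inner bound (Theorem 3). Consider a memoryless channel in either setting, with $C$ bits of interaction per use. Then every rate below
$$
I(X:B)-\min\Big\{\max_j I(X:E_j)+C,\ I(X:E_1\cdots E_t)\Big\}
$$
is achievable. Theorem 4 shows that this is the capacity of binary linear channels with a noiseless receiver, when there are two eavesdroppers or all outputs are deterministic.

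Finally, Theorem 5 gives two-eavesdropper channels whose optimal loss at $c=1$ is $D+\log(T+1)\pm O(1)$. There $\log(T+1)=\log\log d\pm O(1)$. Thus the term removed in [Sen25] becomes necessary once a single bit is exchanged. For three correlated eavesdroppers and $c=18$, the loss can be $\Omega((\log T)^2/\log\log T)$ even though $D=0$. This last bound uses Efremenko's codes [Efr12]. The link between such codes and slowly converging sample means is due to Briët, Dvir and Gopi [BDG17].

## 2 Preliminaries

Alphabets are finite and Hilbert spaces are finite dimensional. We write $\log$ for the binary logarithm and $\|\cdot\|_p$ for Schatten norms. The eavesdroppers hold $E=E_1\cdots E_t$, and the control state is
$$
\rho^{XE}=\sum_x p(x)\,|x\rangle\langle x|\otimes\rho_x,\qquad p(x)>0.
$$
A superscript $j$ denotes the marginal on $E_j$. We restrict $E_j$ to the support of $\rho^j$, so that $\rho^j$ is invertible. The states $\sigma$ and $\rho$ on $E$ are as in the introduction.

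**Definition 1 (Smooth mutual informations).** The quantity $I_\infty^\theta(X:E_j)$ is the least $D$ such that $\alpha\le 2^D\rho^X\otimes\rho^j$ for some subnormalised state $\alpha$ with $\|\alpha-\rho^{XE_j}\|_1\le\theta$. The quantity $I_H^\epsilon(X:B)$ is the maximum of $-\log\operatorname{Tr}[\Pi(\rho^X\otimes\rho^B)]$ over $0\le\Pi\le1$ with $\operatorname{Tr}[\Pi\rho^{XB}]\ge1-\epsilon$.

If $I_\infty^\theta(X:E_j)\le D$, then dephasing $X$ in $\alpha$ gives operators $\alpha_x^j$ with
$$
0\le\alpha_x^j\le2^D\rho^j,\qquad \mathbb E_x\|\alpha_x^j-\rho_x^j\|_1\le\theta. \tag{1}
$$

**Definition 2 ($c$-bit protocol).** The eavesdroppers have private ancillas and a common blackboard. In each step one of them applies a local two outcome instrument and writes down the outcome. The speaker and the instrument are determined by the blackboard. After at most $c$ steps, one eavesdropper, chosen in the same way, makes a final two outcome measurement, called the *verdict*. The *transcript* is the blackboard together with the verdict.

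Put $s:=\min\{t,c+1\}$. Composing the local operations shows that the transcripts $z$ form a POVM with at most $2^{c+1}$ elements, of the form
$$
\Pi_z=\bigotimes_{j=1}^tA_{z,j},\qquad 0\le A_{z,j}\le1. \tag{2}
$$
For each $z$, at most $s$ of the factors differ from the identity.

**Definition 3 (Protocol seminorms).** For Hermitian $\Delta$ on $E$, let
$$
\|\Delta\|_{[c]}:=\sup_{\text{$c$-bit protocols}}\ \sum_z|\operatorname{Tr}[\Pi_z\Delta]|,\qquad
\|\Delta\|_{[c]}^*:=\sup_\psi\|\Delta\otimes\psi\|_{[c]}.
$$
Here $\psi$ ranges over all additional states shared by the eavesdroppers.

We have $\|\Delta\|_{[c]}\le\|\Delta\|_{[c]}^*\le\|\Delta\|_1$, and shared randomness does not increase either seminorm. Also $\|\Delta\|_{[0]}=\max_j\|\Delta^j\|_1$, which is the privacy criterion of [Sen25]. Choosing the verdict optimally shows that $\|\cdot\|_{[c]}$ bounds the trace norm on the whole final view of any one eavesdropper. In $\|\sigma-\rho\|_{[c]}$, the protocol may depend on the samples.

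Changing one sample moves $\sigma$ by at most $2/K$ in trace norm. As in [Sen25], McDiarmid's inequality [McD89] therefore turns expectation into concentration.

**Fact 1.** For every seminorm $\|\cdot\|\le\|\cdot\|_1$ and every $\delta>0$,
$$
\Pr\big[\|\sigma-\rho\|>\mathbb E\|\sigma-\rho\|+\delta\big]\le e^{-K\delta^2/2}.
$$

For $\tau\ge0$, define the weighted seminorm $|A|_\tau:=\|\tau^{1/4}A\tau^{1/4}\|_2$.

**Fact 2** ([Lie73])**.** The map $\tau\mapsto|A|_\tau^2$ is concave. It is nonnegative and homogeneous of degree one, so it is also monotone.

**Fact 3** ([Tro15, Theorem 7.3.1])**.** Let $Z$ be a sum of independent mean zero random matrices, each of operator norm at most $R$. Let $V_1\ge\mathbb E[ZZ^\dagger]$ and $V_2\ge\mathbb E[Z^\dagger Z]$. Put $v:=\max_j\|V_j\|_\infty$ and $\kappa:=(\operatorname{Tr}V_1+\operatorname{Tr}V_2)/v$. Then for $u\ge\sqrt v+R/3$,
$$
\Pr[\|Z\|_\infty\ge u]\le4\kappa\exp\left(-\frac{u^2/2}{v+Ru/3}\right).
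$$

**Fact 4** (Random coding bound of [WR12])**.** For $N$ codewords drawn independently from $p$, there is a decoder on $B$ whose expected average error is at most $2\epsilon+4N2^{-I_H^\epsilon(X:B)}$.

**Fact 5** ([Efr12])**.** There are $\gamma\in\mathbb F_{512}$ of order $511$, $a_1,a_2,a_3\in\mathbb F_{512}$ and $b_1,b_2,b_3\in\mathbb Z_{511}$ with the following property. For all large $h$ there are $u_1,\dots,u_N\in\mathbb Z_{511}^h$, with $\log N=\Omega((\log h)^2/\log\log h)$, such that
$$
\sum_{k=1}^3a_k\gamma^{b_k\langle u_x,u_y\rangle}=\begin{cases}1&x=y,\\0&x\ne y.\end{cases}
$$

## 3 Soft covering against many conditionally independent eavesdroppers

**Theorem 1.** Suppose $\rho_x=\rho_x^1\otimes\cdots\otimes\rho_x^t$ for every $x$. Let $D\ge0$ and $0\le\theta<1$ satisfy $I_\infty^\theta(X:E_j)\le D$ for all $j$. Then
$$
\mathbb E\|\sigma-\rho\|_{[c]}\le4t\theta+80\sqrt{\frac{(s\log4K)^3\,2^c\,(2^D+\ln t)}{K}}.
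$$
The probability that $\|\sigma-\rho\|_{[c]}$ exceeds this bound by more than $\delta$ is at most $e^{-K\delta^2/2}$.

Take $\theta=\epsilon/t$ and put $Q:=c+\log(2^D+\ln t)$. The bound is then at most $5\epsilon$ once $\log K\ge Q+O(\log((Q+2)/\epsilon))$.

We first build a net for one eavesdropper. Its accuracy is measured on square roots, so small probabilities are approximated more precisely than large ones. This is what will give the coefficient one in front of $c$.

**Lemma 1 (Square root net).** Let $\nu$ be an invertible state, let $\beta_1,\dots,\beta_K$ be states with $\beta_i\le\Lambda\nu$, and let $\delta>0$. There is a set $\mathcal N\subseteq[0,1]^K$ of size at most $(2K+1)^{\Lambda/\delta^2}$ with the following property. For every $0\le A\le1$, some $v\in\mathcal N$ satisfies
$$
\big|\sqrt{\operatorname{Tr}[A\beta_i]}-v_i\big|\le\delta\quad\text{for all } i.
$$

**Proof:** Put $\Gamma_i:=\Lambda^{-1}\nu^{-1/2}\beta_i\nu^{-1/2}$ and $\tau:=\nu^{1/2}A\nu^{1/2}$. Then $0\le\Gamma_i\le1$ and $0\le\tau\le\nu$. For positive definite $\omega$, write
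$$
a_i:=\operatorname{Tr}[A\beta_i]=\Lambda\operatorname{Tr}[\tau\Gamma_i],\qquad b_i:=\Lambda\operatorname{Tr}[\omega\Gamma_i]>0,
$$
and define the potential
$$
\Phi(\omega):=\operatorname{Tr}[\tau\ln\tau-\tau\ln\omega-\tau+\omega].
$$
Klein's inequality gives $\Phi\ge0$. Operator monotonicity of the logarithm gives $\Phi(\nu)\le1$.

Start from $\omega=\nu$. While some $i$ has $|\sqrt{a_i}-\sqrt{b_i}|>\delta$, do the following. Set $u:=\sqrt{b_i}\pm\delta$, with the sign that moves towards $\sqrt{a_i}$, so that $u>0$. Put $\eta:=\ln(u/\sqrt{b_i})$ and replace $\omega$ by
$$
\omega':=\exp(\ln\omega+\eta\Gamma_i).
$$

The Golden–Thompson inequality and the bound $e^{\eta\Gamma_i}\le1+(e^\eta-1)\Gamma_i$ give
$$
\Lambda\big(\Phi(\omega')-\Phi(\omega)\big)\le-\eta a_i+(e^\eta-1)b_i=-\eta a_i+u\sqrt{b_i}-b_i.
$$
The numbers $\eta$ and $a_i-u^2$ have the same sign. Hence
$$
-\eta a_i\le-\eta u^2=u^2\ln(\sqrt{b_i}/u)\le u\sqrt{b_i}-u^2.
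$$
So each update lowers $\Lambda\Phi$ by at least $(u-\sqrt{b_i})^2=\delta^2$. The process therefore stops after at most $\Lambda/\delta^2$ updates.

The step $\eta$ depends only on the current $\omega$, the index $i$ and the sign. Thus the list of pairs $(i,\pm)$ determines the final $\omega$, without reference to $A$. There are at most $(2K+1)^{\Lambda/\delta^2}$ such lists. For each list that occurs, put the final vector $(\min\{1,\sqrt{b_i}\})_i$ into $\mathcal N$. $\square$

Next we pass from such nets to a bound that scales with the size of the vector. Let $\xi_1,\dots,\xi_K$ be independent uniform signs.

**Lemma 2 (Chaining).** Let $\mathcal H\subseteq[0,1]^K$ and $W\ge1$. Suppose that for every $0<\delta\le1$, $\mathcal H$ has a $\delta$-net in the maximum norm, contained in $[0,1]^K$, of size at most $e^{W/\delta^2}$. Then there is a nonnegative function $Y$ of the signs, with $\mathbb E Y\le20\sqrt W\log4K$, such that
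$$
\Big|\sum_i\xi_ih_i^2\Big|\le Y\|h\|_2\quad\text{for all }h\in\mathcal H.
$$

**Proof:** Let $\delta_k:=2^{-k}$ and $m:=\lceil\frac12\log K\rceil$. Given $h$, put $h^{(0)}:=0$. For $k\ge1$, take a point $v$ of the $\delta_k$-net within distance $\delta_k$ of $h$, and put $h_i^{(k)}:=\max\{v_i-\delta_k,0\}$. For all $k\ge0$ we have $h_i-2\delta_k\le h_i^{(k)}\le h_i$, and so
$$
0\le h_i^2-(h_i^{(k)})^2\le4\delta_kh_i. \tag{3}
$$

The increments $g_i^{(k)}:=(h_i^{(k)})^2-(h_i^{(k-1)})^2$ therefore satisfy $\|g^{(k)}\|_2\le8\delta_k\|h\|_2$. As $h$ varies, $g^{(k)}$ takes at most $e^{2W/\delta_k^2}$ values. Let $Y_k$ be the maximum of $|\langle\xi,g\rangle|/\|g\|_2$ over the nonzero ones, or $0$ if there are none. The subgaussian maximal inequality gives
$$
\mathbb E Y_k\le\sqrt{2\ln2+4W/\delta_k^2}\le\sqrt{6W}/\delta_k.
$$

By (3), the remainder after level $m$ contributes at most $4\delta_m\sqrt K\|h\|_2\le4\|h\|_2$. So we may take $Y:=4+8\sum_{k=1}^m\delta_kY_k$. Its mean is at most $20\sqrt W(m+1)\le20\sqrt W\log4K$. $\square$

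**Proof of Theorem 1:** We first turn the operators in (1) into states. If $\operatorname{Tr}\alpha_x^j>1$, let $\beta_x^j:=\alpha_x^j/\operatorname{Tr}\alpha_x^j$. Otherwise let $\beta_x^j:=\alpha_x^j+(1-\operatorname{Tr}\alpha_x^j)\rho^j$. Then $\beta_x^j\le2^{D+1}\rho^j$, and
$$
\|\beta_x^j-\alpha_x^j\|_1=|1-\operatorname{Tr}\alpha_x^j|\le\|\alpha_x^j-\rho_x^j\|_1.
$$
Hence $\beta_x:=\bigotimes_j\beta_x^j$ satisfies $\mathbb E_x\|\beta_x-\rho_x\|_1\le2t\theta$. Replace $\rho_x$ by $\beta_x$ in both $\sigma$ and $\rho$, and then symmetrise. This gives
$$
\mathbb E\|\sigma-\rho\|_{[c]}\le4t\theta+\frac2K\,\mathbb E\Big\|\sum_i\xi_i\beta_{x_i}\Big\|_{[c]}. \tag{4}
$$

Fix the samples. Let $\mathcal H$ consist of all vectors of the form
$$
h_i=\prod_{j=1}^t\sqrt{\operatorname{Tr}[A_j\beta_{x_i}^j]},
$$
where $0\le A_j\le1$ and at most $s$ of the $A_j$ differ from the identity.

To approximate $h$ within $\delta$, choose $s$ indices that include all the nontrivial ones, and apply Lemma 1 to each with accuracy $\delta/s$. This suffices because a product of numbers in $[0,1]$ is $1$-Lipschitz in each factor. The natural logarithm of the size of this net is at most
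$$
s\ln t+\frac{2^{D+1}s^3\ln(2K+1)}{\delta^2}\le\frac W{\delta^2},\qquad W:=2s^3(2^D+\ln t)\log4K.
$$
Let $Y$ be given by Lemma 2.

Now take any protocol, possibly depending on the samples and the signs. By (2), each transcript has a vector $h_z\in\mathcal H$ with $h_{z,i}^2=\operatorname{Tr}[\Pi_z\beta_{x_i}]$. These probabilities sum to one over $z$, so $\sum_z\|h_z\|_2^2=K$. By Cauchy–Schwarz,
$$
\sum_z\Big|\sum_i\xi_ih_{z,i}^2\Big|\le Y\sum_z\|h_z\|_2\le Y\sqrt{2^{c+1}K}.
$$
The right hand side does not depend on the protocol. Substituting in (4) proves the bound in expectation, and Fact 1 gives the tail bound. $\square$

The theorem extends to separable states $\rho_x=\mathbb E_{y|x}\bigotimes_j\rho_{x,y}^j$, which include all classical channels. One applies it to the pair $(x,y)$ and uses convexity. The number $D$ must then bound each eavesdropper's information about that pair.

## 4 Soft covering against two correlated and entangled eavesdroppers

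In this section $t=2$ and the states $\rho_x$ are arbitrary. The total correlation $T$ from the introduction equals the relative entropy of $\rho^{XE}$ with respect to $\rho^X\otimes\rho^1\otimes\rho^2$. It is at most $\log(\dim E_1\dim E_2)$.

**Theorem 2.** Let $t=2$, $0<\epsilon<1$ and $D\ge0$. Suppose $I_\infty^{\epsilon^2}(X:E_j)\le D$ for $j=1,2$, and
$$
\log K\ge D+c+\log(T+1)+6\log(1/\epsilon)+9.
$$
Then $\mathbb E\|\sigma-\rho\|_{[c]}^*\le21\epsilon$, and for all $\delta>0$,
$$
\Pr\big[\|\sigma-\rho\|_{[c]}^*>21\epsilon+\delta\big]\le e^{-K\delta^2/2}.
$$

We need three lemmas. The first is the standard fact that a correlation coefficient is at most one; compare [Bei13]. We include a proof for our weighting.

**Lemma 3.** For $\omega\ge0$ on $E_1E_2$, we have $|\operatorname{Tr}[\omega(A\otimes B)]|\le|A|_{\omega^1}|B|_{\omega^2}$.

**Proof:** By continuity we may assume that the marginals $\mu:=\omega^1$ and $\nu:=\omega^2$ are invertible. Put $a:=\mu^{1/4}A\mu^{1/4}$ and $b:=\nu^{1/4}B\nu^{1/4}$. On the strip $0\le\operatorname{Re}\zeta\le1$, let
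$$
A_\zeta:=\mu^{-\zeta/2}a\,\mu^{-(1-\zeta)/2},\qquad B_\zeta:=\nu^{-(1-\zeta)/2}b\,\nu^{-\zeta/2}.
$$
The function $F(\zeta):=\operatorname{Tr}[\omega(A_\zeta\otimes B_\zeta)]$ is analytic and bounded. When $\operatorname{Re}\zeta=0$, Cauchy–Schwarz gives
$$
|F(\zeta)|^2\le\operatorname{Tr}[\mu A_\zeta^\dagger A_\zeta]\operatorname{Tr}[\nu B_\zeta B_\zeta^\dagger]=\|a\|_2^2\|b\|_2^2.
$$
When $\operatorname{Re}\zeta=1$, the same bound follows using $A_\zeta A_\zeta^\dagger$ and $B_\zeta^\dagger B_\zeta$. The three lines theorem at $\zeta=1/2$ completes the proof. $\square$

Given positive definite weights $\tau_1,\tau_2$, choose bases $\{a_k\}$ and $\{b_l\}$ of the operators on $E_1$ and $E_2$ that are orthonormal for $|\cdot|_{\tau_1}$ and $|\cdot|_{\tau_2}$. Define the matrix $U(\Delta)_{kl}:=\operatorname{Tr}[\Delta(a_k\otimes b_l)]$. With $\tau:=\tau_1\otimes\tau_2$,
$$
\|U(\Delta)\|_\infty=\sup_{A,B\ne0}\frac{|\operatorname{Tr}[\Delta(A\otimes B)]|}{|A|_{\tau_1}|B|_{\tau_2}},\qquad
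\|U(\Delta)\|_2=\|\tau^{-1/4}\Delta\tau^{-1/4}\|_2. \tag{5}
$$
This one operator norm controls all protocols, with any amount of entanglement.

**Lemma 4.** $\|\Delta\|_{[c]}^*\le\sqrt{2^{c+1}\operatorname{Tr}\tau_1\operatorname{Tr}\tau_2}\ \|U(\Delta)\|_\infty$.

**Proof:** Let $\psi$ be the shared state, restricted to the supports of its marginals. With weights $\psi^1,\psi^2$, Lemma 3 gives $\|U(\psi)\|_\infty\le1$. With weights $\mu_j:=\tau_j\otimes\psi^j$ and product bases, $U(\Delta\otimes\psi)=U(\Delta)\otimes U(\psi)$. So $\|U(\Delta\otimes\psi)\|_\infty\le\|U(\Delta)\|_\infty$.

For $0\le A\le1$ we have $|A|_\mu^2=\operatorname{Tr}[A\mu^{1/2}A\mu^{1/2}]\le\operatorname{Tr}[\mu A]$. Hence (2) and (5) give
$$
\sum_z|\operatorname{Tr}[\Pi_z(\Delta\otimes\psi)]|\le\|U(\Delta)\|_\infty\sum_z\sqrt{\operatorname{Tr}[\Pi_z(\mu_1\otimes\mu_2)]}.
$$
Now apply Cauchy–Schwarz and use $\sum_z\Pi_z=1$. $\square$

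The third lemma smooths the two marginals and the joint state together. It uses the contraction of Datta and Renner [DR09], first globally and then locally.

**Lemma 5.** Under the assumptions of Theorem 2, put $J:=8(T+1)/\epsilon^4$. There are subnormalised states $\omega_x$ with
$$
\omega_x^j\le2^D\rho^j\quad(j=1,2),\qquad\omega_x\le2^J\rho^1\otimes\rho^2,\qquad\mathbb E_x\|\omega_x-\rho_x\|_1\le9\epsilon.
$$

**Proof:** We recall the contraction first. Suppose $0\le\omega\le\alpha+P$ with $\alpha>0$ and $P\ge0$, and put $G:=\alpha^{1/2}(\alpha+P)^{-1/2}$. Then $G^\dagger G\le1$, and both $G\omega G^\dagger$ and $G\alpha G^\dagger$ are at most $\alpha$. With $\bar G:=(G+G^\dagger)/2\le1$, we get
$$
\|(1-G)\omega^{1/2}\|_2^2\le2\operatorname{Tr}[(1-\bar G)\omega]\le2\operatorname{Tr}[(1-\bar G)(\alpha+P)]\le2\operatorname{Tr}P. \tag{6}
$$
The last step uses $\operatorname{Tr}[\alpha^{1/2}(\alpha+P)^{1/2}]\ge\operatorname{Tr}\alpha$. Also, for any contraction $G$ and subnormalised state $\omega$, Hölder's inequality gives
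$$
\|G\omega G^\dagger-\omega\|_1\le2\|(1-G)\omega^{1/2}\|_2. \tag{7}
$$

*Global step.* Let $\Pi$ project onto the positive eigenspace of $\rho^{XE}-2^J\rho^X\otimes\rho^1\otimes\rho^2$, and let $q:=\operatorname{Tr}[\Pi\rho^{XE}]$. Under the product state, $\Pi$ has probability at most $2^{-J}q$. Data processing gives
$$
T\ge qJ+(1-q)\log(1-q)\ge qJ-1.
$$
So $P_x:=(\rho_x-2^J\rho^1\otimes\rho^2)_+$ satisfies $\mathbb E_x\operatorname{Tr}P_x\le q\le\epsilon^4/8$.

Apply the contraction to $\rho_x$ with $\alpha=2^J\rho^1\otimes\rho^2$. This yields $\tilde\rho_x\le2^J\rho^1\otimes\rho^2$. By (6), (7) and Jensen's inequality, $\mathbb E_x\|\tilde\rho_x-\rho_x\|_1\le\epsilon^2$.

*Local step.* With $\alpha_x^j$ from (1), put $P_{x,j}:=(\tilde\rho_x^j-\alpha_x^j)_+$. Then
$$
\tilde\rho_x^j\le2^D\rho^j+P_{x,j},\qquad\mathbb E_x\operatorname{Tr}P_{x,j}\le2\epsilon^2.
$$
Let $G_{x,j}$ be the corresponding contraction for $\alpha=2^D\rho^j$. Set $G_x:=G_{x,1}\otimes G_{x,2}$ and $\omega_x:=G_x\tilde\rho_xG_x^\dagger$.

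A contraction on one system can only decrease the marginal on the other, so $\omega_x^j\le2^D\rho^j$. Since $G_{x,j}\rho^jG_{x,j}^\dagger\le\rho^j$, the joint bound from the global step is preserved. Finally,
$$
\|(1-G_x)\tilde\rho_x^{1/2}\|_2\le\sum_{j=1}^2\|(1-G_{x,j})(\tilde\rho_x^j)^{1/2}\|_2.
$$
By (6), the right hand side has mean at most $4\epsilon$. So (7) gives $\mathbb E_x\|\omega_x-\tilde\rho_x\|_1\le8\epsilon$, and the two steps together cost at most $9\epsilon$. $\square$

**Proof of Theorem 2:** Take $\omega_x$ from Lemma 5, and put
$$
\Lambda:=2^D,\qquad\tau_j:=\rho^j+\mathbb E_x\omega_x^j,\qquad\Delta:=\frac1K\sum_i\omega_{x_i}-\mathbb E_x\omega_x.
$$
Then $\operatorname{Tr}\tau_j\le2$ and $\mathbb E\|\sigma-\rho\|_{[c]}^*\le18\epsilon+\mathbb E\|\Delta\|_{[c]}^*$.

Write $U_x:=U(\omega_x)$. By Lemma 3 and Fact 2,
$$
|\operatorname{Tr}[\omega_x(A\otimes B)]|^2\le\Lambda|A|_{\tau_1}^2|B|_{\omega_x^2}^2.
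$$
Fact 2 also shows that the last factor is at most $\Lambda|B|_{\tau_2}^2$ for each $x$, and at most $|B|_{\tau_2}^2$ on average over $x$. Take the supremum over $A$ before averaging, and then exchange the roles of the two parties. We obtain
$$
\|U_x\|_\infty\le\Lambda,\qquad\mathbb E_x[U_x^\dagger U_x]\le\Lambda\cdot1,\qquad\mathbb E_x[U_xU_x^\dagger]\le\Lambda\cdot1.
$$
Moreover $\omega_x\le2^J\tau$, so (5) gives
$$
\|U_x\|_2^2=\operatorname{Tr}[\omega_x\tau^{-1/2}\omega_x\tau^{-1/2}]\le2^J.
$$

We apply Fact 3 to $Z:=K\,U(\Delta)$ with $R=2\Lambda$. Take $V_2:=K\,\mathbb E_x[U_x^\dagger U_x]$. Take $V_1$ to be $K\,\mathbb E_x[U_xU_x^\dagger]$ with one largest eigenvalue raised to $K\Lambda$. Then $v=K\Lambda$ and $\kappa\le2^{J+1}+1\le2^{J+2}$.

Let $\eta:=\epsilon2^{-(c+3)/2}\le1$. The assumption on $K$ says that $K\eta^2/(4\Lambda)\ge2J$. In particular $u:=K\eta$ is at least $\sqrt v+R/3$. Therefore
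$$
\Pr[\|U(\Delta)\|_\infty\ge\eta]\le2^{J+4}\exp\left(-\frac{K\eta^2}{4\Lambda}\right)\le16e^{-J}\le\frac{32}{J^2}\le\epsilon.
$$

Outside this event, Lemma 4 gives $\|\Delta\|_{[c]}^*\le\epsilon$. On it, $\|\Delta\|_{[c]}^*\le\|\Delta\|_1\le2$. Hence $\mathbb E\|\Delta\|_{[c]}^*\le3\epsilon$, which proves the bound in expectation. Fact 1 gives the tail bound. $\square$

By teleportation, Theorem 2 with $c=2q$ also covers two entangled eavesdroppers who exchange $q$ qubits.

## 5 Wiretap channels with interacting eavesdroppers

Consider a quantum channel $A\to BE_1\cdots E_t$. Fix a distribution $p$ and an encoding of $x$ into states on $A$, giving a control state $\rho^{XBE}$. For a code, $\sigma(m)$ denotes the eavesdroppers' joint state when message $m$ is sent.

**Theorem 3.** Let $0<\epsilon<1$, and fix $g$ possibly overlapping sets of eavesdroppers. Let $K\ge2\epsilon^{-2}\ln(g/\epsilon)$ be an integer such that the marginal states on each set satisfy one of the following:

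1. the hypotheses of Theorem 1, with its bound at most $21\epsilon$;
2. the hypotheses of Theorem 2.

Then for every positive integer $M$ with
$$
\log M\le I_H^\epsilon(X:B)-\log K-\log(2/\epsilon),
$$
there is a code with $M$ messages, each decoded with error at most $60\epsilon$. For every message $m$ and on each of the $g$ sets, $\|\sigma(m)-\rho\|_{[c]}\le60\epsilon$. For sets of the second kind, this also holds for $\|\cdot\|_{[c]}^*$.

**Proof:** Draw $K$ independent codewords for each of $2M$ messages. The sender transmits a uniformly chosen codeword of her message. By Fact 4, the expected average decoding error is at most $6\epsilon$.

For a fixed message, Fact 1 and a union bound show that the largest of the $g$ seminorms exceeds $22\epsilon$ with probability at most $ge^{-K\epsilon^2/2}\le\epsilon$. Its mean is therefore at most $24\epsilon$.

So for some codebook, the decoding error plus the largest seminorm averages at most $30\epsilon$ over the messages. Keep the better half of the messages. $\square$

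For a memoryless channel, call a rate *achievable at interaction rate $C$* if there are codes of that rate for $n$ uses such that the maximal decoding error and
$$
\max_{m,m'}\|\sigma(m)-\sigma(m')\|_{[\lfloor nC\rfloor]}
$$
both tend to zero.

**Corollary 1.** Suppose that $t=2$, or that the eavesdroppers' states are product states for every $x$. Then every nonnegative rate below
$$
I(X:B)-\min\Big\{\max_jI(X:E_j)+C,\ I(X:E)\Big\}
$$
is achievable at interaction rate $C$. For $t=2$, the eavesdroppers may share unlimited entanglement.

**Proof:** For fixed smoothing parameters, both quantities of Definition 1 grow as $n$ times the mutual information, up to $o(n)$ [Tom16]. The total correlation of $n$ copies is $nT$. So Theorem 3 applies with $\log K=n(\max_jI(X:E_j)+C)+o(n)$.

For the other term of the minimum, regard $E$ as one eavesdropper and use $c=0$, which gives privacy in trace norm. In both cases, let $\epsilon$ tend to zero slowly. $\square$

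We now turn to converses. They hold for arbitrary randomised encoders, and all follow from one lemma.

**Lemma 6.** Suppose the input $x$ is classical and $B$ receives it exactly. Let $\varphi$ be a function of $x$ whose fibres have size at most $F$. Suppose that for every Boolean function $f$, some $c$-bit protocol always has verdict $f(\varphi(x))$. If a code has $M$ messages, maximal error at most $\epsilon$, and $\|\sigma(m)-\sigma(m')\|_{[c]}\le\delta$ for all $m,m'$, then
$$
M(1-\epsilon-\delta/2)\le F.
$$

**Proof:** Let $Q_m$ be the law of $\varphi(x)$ under message $m$. By assumption, $Q_m$ and $Q_1$ differ by at most $\delta/2$ on every event. The same then holds for the mean of every $[0,1]$-valued function.

Let $\pi(m|x)$ be the probability that $B$ decodes $x$ as $m$, and put $g_m(y):=\max_{x:\varphi(x)=y}\pi(m|x)$. Then
$$
1-\epsilon\le\mathbb E_{Q_m}g_m\le\mathbb E_{Q_1}g_m+\delta/2.
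$$
Sum over $m$ and use $\sum_mg_m(y)\le F$. $\square$

A *binary linear channel* has input $x\in\mathbb F_2^k$. The receiver gets $x$. Eavesdropper $j$ gets $L_jx+N_jS$, where $L_j,N_j$ are fixed matrices and $S$ is a uniform hidden vector. For uniform $X$, put $r_j:=I(X:E_j)$ and $r:=I(X:E)$.

**Theorem 4.** Suppose $t=2$, or $N_j=0$ for all $j$. The secrecy capacity of the binary linear channel at interaction rate $C$ is
$$
k-\min\big\{\max_jr_j+C,\ r\big\}.
$$
For $t=2$, it is the same with and without prior entanglement.

**Proof:** Corollary 1 gives achievability. For the converse, let $V_j:=\{u^{\mathsf T}L_j:u^{\mathsf T}N_j=0\}$. This is the space of linear forms in $x$ that eavesdropper $j$ can evaluate. Its dimension is $\operatorname{rank}[L_j\ N_j]-\operatorname{rank}N_j=r_j$. Define $V$, of dimension $r$, in the same way from all the outputs. Assume $r_1=\max_jr_j$.

We can extend a basis of $V_1$ to a basis of $V$ by forms that each cost one bit to convey to $E_1$. If $t=2$, every form in $V$ is the sum of a bit known to $E_1$ and a bit known to $E_2$. If all $N_j=0$, then $V=\sum_jV_j$, so we may extend by forms known to single eavesdroppers.

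Over $n$ uses, $E_1$ therefore learns $\ell:=\min\{nr_1+\lfloor nC\rfloor,\,nr\}$ independent forms within the allowed communication. Lemma 6 with $F=2^{nk-\ell}$ completes the proof. $\square$

So the coefficient of $c$ cannot be lowered in either covering theorem. Our last result concerns the correlation term. Call a code *$c$-secure* if its maximal error is at most $1/4$ and $\|\sigma(m)-\sigma(m')\|_{[c]}\le1/2$ for all $m,m'$.

**Theorem 5.** There are classical channels with a noiseless receiver having the following properties under the uniform input distribution.

1. For all integers $D\ge0$, $N\ge\max\{D,1\}$ and $F\ge1$, there is a channel with $|X|=2^DNF$ and two eavesdroppers of dimension $2^{D+N}$, such that $I_\infty^0(X:E_j)=D$ and $T=2D+N$. Its largest $1$-secure code satisfies
$$
\log M=\log|X|-D-\log(T+1)\pm O(1),
$$
with an absolute implied constant.

2. For infinitely many $d$, there is a channel with three eavesdroppers, each of whose outputs is uniform on $d$ symbols for every input. Its total correlation, the relative entropy of $\rho^{XE}$ with respect to the product of its four marginals, is $T=2\log d$. Its input alphabet satisfies
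$$
\log|X|=\Omega\big((\log T)^2/\log\log T\big),
$$
yet every $18$-secure code has at most two messages.

**Proof:** For the first part, let $x=(a,b,w)\in\{0,1\}^D\times[N]\times[F]$. The eavesdroppers get $(a,S)$ and $(a,S+e_b)$, where $S$ is uniform in $\mathbb F_2^N$. Each learns exactly $a$, and $I(E_1:E_2|X)=N$.

Given a Boolean function $f(a,b)$, let $f_a:=(f(a,b))_{b}\in\mathbb F_2^N$. The first eavesdropper writes $\langle f_a,S\rangle$. The second adds $\langle f_a,S+e_b\rangle$ and obtains $f(a,b)$. Lemma 6 gives $M\le2F$. Since $N\le T+1\le4N$, this is the claimed upper bound.

For the lower bound, note that $I_H^\epsilon(X:B)\ge\log|X|$. Now apply Theorems 2 and 3 with $c=g=1$ and $\epsilon=1/240$.

For the second part, take the data of Fact 5, with $X=[N]$ and $d=511^h$. Eavesdropper $k$ gets $w_k:=S+b_ku_x$, where $S$ is uniform in $\mathbb Z_{511}^h$. Then $T=3\log d-\log d=2\log d$.

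Given $f:[N]\to\{0,1\}$, define $C_f(w):=\sum_{y:f(y)=1}\gamma^{\langle u_y,w\rangle}$. Fact 5 gives
$$
\sum_{k=1}^3a_kC_f(w_k)=f(x)\,\gamma^{\langle u_x,S\rangle}.
$$
Two eavesdroppers write their summands, using nine bits each. The third tests whether the total is nonzero, and so obtains $f(x)$. Lemma 6 with $F=1$ gives $M\le2$. $\square$

## 6 Conclusion

For conditionally independent eavesdroppers without prior entanglement, $c$ bits of interaction raise the covering cost by at most $c$ bits, up to logarithmic terms. For two arbitrary eavesdroppers, the further cost is at most the logarithm of the total correlation. We have shown that $D+c$ and $D+\log(T+1)$ are each necessary for suitable channels. We do not know whether some channel needs the full sum $D+c+\log(T+1)$ when the last two terms are both large.

Two cases with three or more eavesdroppers remain open. The first is conditionally independent outputs together with prior entanglement.

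The second is arbitrary correlated outputs, and here there is a barrier. Consider a binary code of length $d$ in which each of $N$ message bits is the sum of three random positions, each uniformly distributed. The proof of Theorem 5 turns it into a channel with $N$ inputs and $D=0$, on which every $2$-secure code has at most two messages. A general covering theorem with loss $D+c+o(\log d)$ would therefore prove $N=d^{o(1)}$ for all such codes. This is far beyond the near cubic lower bound of [AGKM23].
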